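# Power Watershed to All Orders: Sharp Error Bounds and Exact Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—The power watershed is the limit, as $p\to\infty$, of the minimizer of a seeded graph energy in which the edge weights are raised to a power $p$ and the differences between neighbors to a power $q$. In this work, we determine how this limit is approached on any finite graph with positive weights and seed values in $[0,1]$, for every $1<q<\infty$. We first bound the distance to the limit at every finite $p$, in terms of $p$, $q$, the number $n$ of unseeded nodes, the number $m$ of edges, and a gap between spanning forests. When $m\ge 2n+2$, the bound is optimal in the worst case up to an absolute constant. We then show that the power watershed is the first term of a complete asymptotic expansion, each further term being produced by a power watershed sweep with modified weights and source terms. This gives the exact rate of convergence on every such graph. We also characterize the joint limits in $p$ and $q$ for which the error vanishes on all graphs, and show that seeding all maxima does not force the thresholded minimizers to give a maximum spanning forest cut.

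**Index Terms**—Combinatorial optimization, image segmentation, power watershed, random walker, optimal spanning forests, asymptotic expansions.

## 1 Introduction

Several classical seeded segmentation methods minimize the same energy with different exponents. Sinop and Grady [15] established this for graph cuts, random walker, and shortest paths. Couprie, Grady, Najman, and Talbot [4] brought in the watershed by giving the edge weights their own exponent $p$. Their main result [4, Theorem 3] is that, for fixed $q>1$, the minimizer $x_p$ converges as $p\to\infty$ to a potential $\bar x$, the *power watershed*, which a variant of Kruskal's algorithm computes.

That theorem does not say how large $p$ must be, or which features of the graph govern the error. Both questions matter when a model is trained at finite $p$ and then compared with its limit [1]. In this paper, we answer them for all $1<q<\infty$. Our contributions are the following.

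1. We prove an explicit bound on $\|x_p-\bar x\|_\infty$ for every $p>0$ (Theorem 1). Over graphs with $n$ unseeded nodes and $m\ge 2n+2$ edges, it is optimal within a factor of 60, simultaneously in all of its parameters (Theorem 2).
2. We extend the limit to an expansion $x_p\sim\bar x+\kappa_1^pu_1+\kappa_2^pu_2+\cdots$ to all orders. We give a formula for each rate $\kappa_i$ and a Kruskal-type algorithm for each coefficient $u_i$ (Theorem 3).
3. We obtain the exact rate of convergence on each graph. Once $\bar x$ is known, the rate is found with $O(\log m)$ maximum spanning forest (MSF) computations in exact arithmetic. It has a closed form when the weights are distinct.
4. When $q$ varies with $p$, we show that the error tends to zero on every graph if and only if $p/(q+|\log(q-1)|)\to\infty$.
5. For binary seeds, we give an explicit range of $p$ in which thresholding $x_p$ yields an MSF cut, provided that $\bar x$ avoids the value $1/2$. An example shows that seeding all maxima, the hypothesis of [4, Theorem 1], cannot replace this proviso.

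We begin by placing these results among earlier ones.

## 2 A Short Review of Convergence Results

### 2.1 Power Watershed

Cousty et al. [5] characterized watershed cuts through optimal spanning forests. Allène et al. [2] showed that minimum cuts, the case $q=1$, become MSF cuts when the weights are raised to a large enough power. Wolf et al. [17] use a similar dominant power for the mutex watershed with distinct weights.

For $q>1$, the minimizer is real-valued and in general never reaches its limit. Theorem 2 of [4] bounds an energy difference normalized by the largest weight, which does not control the potential on lighter parts of the graph. Najman [14] gave a formal proof of the framework by Γ-convergence and extended it to other energies. We know of no earlier rate for the potentials that covers general $q$.

### 2.2 Random Walker

For $q=2$, the minimizer is the random walker potential [10]. Fita Sanmartín, Damrich, and Hamprecht [7] wrote it as a ratio of sums over spanning forests and deduced that $\bar x$ counts MSFs. Their formula implies exponential convergence and the existence of an expansion when $q=2$, as does the perturbation theory of Markov chains [3], [8]. We do not claim these two facts as new. The formula involves exponentially many forests, whose contributions to the error may cancel, and it is specific to the linear case.

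Recently, Akl, Najman, and Talbot [1] measured the distance to the limit on images for $q=2$. They observed that it can close very slowly when edge costs are nearly equal.

### 2.3 Nonlinear Networks and Expansions

For general $q$, the minimizer is the potential of a monotone resistor network in the sense of Duffin [6] and Minty [13]. Our level set arguments come from this theory, and Property 3 below is a form of its no-gain principle [16]. Repairing a flow along a spanning tree is a standard device in Laplacian solvers [9], [11].

Our expansion is built one term at a time, in the manner of Newton and Puiseux. The bare existence of an expansion in real powers of $e^{-p}$ can also be inferred from Miller's work on the real field with power functions [12]. That route does not identify the exponents or the coefficients, and we do not use it.

## 3 A Uniform Error Bound

We first restate the model as a balance of currents across cuts. We then prove the error bound and show that it cannot be improved.

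### 3.1 A Review of the Power Watershed Framework

Let $G=(V,E)$ be a finite graph with weights $w_e>0$. A set $S\subset V$ of *seeds* carries prescribed values in $[0,1]$, and every connected component contains a seed. Edges joining two seeds play no role and are deleted. We write $n=|V\setminus S|\ge1$ and $m=|E|$. As in [4], unary terms are edges to auxiliary seeds, and multilabel problems are solved one label at a time.

For an edge $e$ oriented from $v$ to $v'$, let $\nabla_ex=x(v)-x(v')$. Throughout, $p>0$, $1<q<\infty$, and

$$\theta=\frac1{q-1},\qquad \phi(z)=\operatorname{sign}(z)|z|^{q-1},\qquad \psi(z)=\phi^{-1}(z)=\operatorname{sign}(z)|z|^{\theta}.$$

The potential $x_p$ is the unique minimizer, among functions with the prescribed seed values, of the strictly convex energy

$$E_{p,q}(x)=\sum_{e\in E}w_e^p\,|\nabla_ex|^q. \tag{1}$$

**Definition 1 (Region).** *A region is a nonempty set $U\subseteq V\setminus S$. Its boundary $\partial U$ is the set of edges with exactly one end in $U$, oriented away from $U$. For any edge weights $\omega$, we set $\omega(U)=\max_{e\in\partial U}\omega_e$, and $\partial_\omega U$ denotes the set of boundary edges attaining this maximum.*

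The boundary of a region is never empty. Summing the optimality conditions of (1) over a region gives

$$\sum_{e\in\partial U}w_e^p\,\phi(\nabla_ex_p)=0. \tag{2}$$

Conversely, these equations characterize $x_p$.

The power watershed $\bar x$ [4, Algorithm 1] is computed by visiting the distinct weights $\lambda$ in decreasing order. When $\lambda$ is reached, consider the components of the graph formed by the edges heavier than $\lambda$. Those containing a seed have known values, and each of the others has been merged into a single node. The edges of weight $\lambda$ are then added. Components that remain unseeded are merged. In the other components, the unknown values are chosen to minimize $\sum_{w_e=\lambda}|\nabla_ex|^q$.

**Property 1.** *For every region $U$,*

$$\sum_{e\in\partial_wU}\phi(\nabla_e\bar x)=0. \tag{3}$$

*Moreover, $\bar x$ and $x_p$ take their values in $[0,1]$.*

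**Proof.** Let $\lambda=w(U)$. No heavier edge leaves $U$, so $U$ is a union of merged nodes that are still unknown when $\lambda$ is reached. At each of them, the sum of $\phi(\nabla_e\bar x)$ over the outgoing edges of weight $\lambda$ is zero. Indeed, either the node is merged again and every term vanishes, or this is its optimality condition. Adding these identities gives (3).

If $\max\bar x>1$, the nodes attaining the maximum form a region for which all terms of (3) are positive, a contradiction. The minimum is treated in the same way, and so is $x_p$, using (2). □

A *spanning forest* has exactly one seed in each tree, and hence $n$ edges. We orient each of its edges $e$ toward the seed and denote by $U_e$ the region of nodes whose path to their seed uses $e$. Thus $e$ is the only forest edge in $\partial U_e$.

These forests are the spanning trees of the graph obtained by contracting $S$, so the classical facts apply. A forest is an MSF if and only if $w_e=w(U_e)$ for each of its edges, and Prim's algorithm returns an MSF however ties are broken. Since only the order of the weights matters, the MSFs also maximize the product of the weights.

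**Definition 2 (Forest gap).** *The forest gap $\rho\in[0,1)$ is the ratio of the second largest to the largest value taken by $\prod_{e\in T}w_e$ over spanning forests $T$. If only one value occurs, $\rho=0$.*

If $T$ is an MSF, $e\in T$, and $f\in\partial U_e$, then exchanging $e$ for $f$ gives a spanning forest. Therefore,

$$w_f<w_e\quad\Longrightarrow\quad w_f\le\rho\,w_e. \tag{4}$$

Every forest that is not maximum admits an improving exchange. Hence $\rho$ is at most the largest ratio $\lambda'/\lambda$ of two weights $\lambda'<\lambda$, and it may be much smaller.

### 3.2 Bounding the Error along a Descending Forest

We define

$$\Lambda=m\,n^{q-1}\rho^p,\qquad
\Omega=\begin{cases}\min\{1,\ \Lambda/(q-1)\},&1<q\le2,\\[2pt] \min\{1,\ \Lambda^{1/(q-1)}\},&q\ge2.\end{cases} \tag{5}$$

**Theorem 1.** *For every seeded graph as in Section 3.1, every $p>0$, and every $1<q<\infty$,*

$$\|x_p-\bar x\|_\infty\le3\,\Omega.$$

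Letting $p\to\infty$ recovers [4, Theorem 3]. The proof rests on two properties. The first selects a convenient MSF.

**Property 2.** *There is an MSF $T$ such that $\nabla_e\bar x\ge0$ for all $e\in T$. Consequently, $\sum_{e\in P}\nabla_e\bar x\le1$ on the forest path $P$ from any node to its seed.*

**Proof.** We run Prim's algorithm from $S$. At each step, the nodes not yet reached form a region $U$, and any edge of $\partial_wU$ may be added. By (3), one of these edges satisfies $\nabla_e\bar x\ge0$, and we choose it. The sum along $P$ telescopes. □

A *flow* is a function $I$ on oriented edges that changes sign with the orientation and has zero sum over the boundary of every unseeded node, hence of every region.

**Property 3.** *Let $y$ have the prescribed seed values, let $I$ be a flow, and set $b_e=\psi(I_e/w_e^p)-\nabla_ey$. Then $\|x_p-y\|_\infty\le\sum_{e\in E}|b_e|$.*

**Proof.** Let $h=x_p-y$ and $0\le t<\max h$. The set $U=\{h>t\}$ is a region. By (2), the quantities $w_e^p\phi(\nabla_ex_p)-I_e$ sum to zero over $\partial U$, so one of them is nonpositive. For that edge, say from $v$ to $v'$,

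$$h(v')\le t<h(v),\qquad h(v)-h(v')\le b_e.$$

Thus $[0,\max h)$ is covered by intervals, at most one per edge, of lengths at most $|b_e|$. The same argument with all signs reversed bounds $-\min h$. □

**Proof of Theorem 1.** Let $T$ be given by Property 2. For $e\in T$, set

$$d_e=\nabla_e\bar x\ge0,\qquad J_e=\sum_{f\in\partial U_e}w_f^p\,\phi(\nabla_f\bar x).$$

Define $I_e=w_e^p\phi(d_e)-J_e$ on $T$, and $I_f=w_f^p\phi(\nabla_f\bar x)$ on the other edges. Then $I$ has zero sum over every $\partial U_e$. Each unseeded node is obtained from some $U_e$ by removing the disjoint regions $U_{e'}$ of its children, so $I$ is a flow.

No edge of $\partial U_e$ is heavier than $e$. By (3), the edges of weight $w_e$ contribute zero to $J_e$. Let $m_e$ be the number of edges of $\partial U_e$ outside $T$. Using (4) and $|\nabla_f\bar x|\le1$, we get

$$|J_e|/w_e^p\le m_e\,\rho^p\le m\rho^p. \tag{6}$$

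We apply Property 3 with $y=\bar x$. Here $b_f=0$ outside $T$, while on $T$

$$b_e=\psi\big(\phi(d_e)-J_e/w_e^p\big)-\psi\big(\phi(d_e)\big).$$

*The case $q\ge2$.* Since $\theta\le1$, we have $|\psi(z)-\psi(z')|\le2|z-z'|^\theta$. Summing over the $n$ edges of $T$ gives

$$\|x_p-\bar x\|_\infty\le2n(m\rho^p)^\theta=2\Lambda^\theta.$$

*The case $1<q<2$.* Now $\theta>1$. Put $g_e=d_e^{q-1}+m\rho^p$. By (6) and the mean value theorem, $|b_e|\le\theta\,m_e\rho^p\,g_e^{\theta-1}$. Hence

$$\sum_{e\in T}|b_e|\le\theta\rho^p\sum_{f\notin T}\ \sum_{e\in T:\,f\in\partial U_e}g_e^{\theta-1}. \tag{7}$$

For a fixed $f$, the edges in the inner sum lie on the two forest paths from the ends of $f$ to their seeds. Such a path $P$ has at most $n$ edges and satisfies $\sum_Pd_e\le1$. Minkowski's inequality and then Hölder's inequality give

$$\Big(\sum_{e\in P}g_e^\theta\Big)^{1/\theta}\le1+n^{1/\theta}m\rho^p=1+\Lambda,\qquad
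\sum_{e\in P}g_e^{\theta-1}\le n^{q-1}(1+\Lambda)^{\theta-1}.$$

Therefore (7) is at most $2\theta\Lambda(1+\Lambda)^{\theta-1}$. If $\theta\Lambda\le1/3$, this is at most $2e^{1/3}\theta\Lambda\le3\theta\Lambda$. If $\theta\Lambda>1/3$, the bound $3\theta\Lambda$ holds because the error never exceeds 1. That last remark also justifies the truncation at 1 in (5). □

### 3.3 Optimality of the Bound

**Theorem 2.** *Let $n\ge1$, $m\ge2n+2$, and $0<\rho<1$. There are two seeded graphs with these parameters, and with seed values in $\{0,1\}$, such that*

$$\|x_p-\bar x\|_\infty\ge\Omega/20\qquad\text{for all }p>0.$$

*This holds on the first graph for every $q\ge2$, and on the second for every $1<q\le2$.*

Both graphs are constructed in the Appendix. The change of behavior at $q=2$ has a simple cause. A small stray current $\varepsilon$ changes the difference across an edge by about $\varepsilon^\theta$ if that difference was zero, and by about $\varepsilon$ otherwise. We now follow this distinction edge by edge to find the exact error.

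## 4 Algorithm for Expanding the Minimizer to All Orders

In this section, the graph and $q$ are fixed. We start from $\kappa_0=1$ and $u_0=\bar x$. Suppose that rates $\kappa_0>\cdots>\kappa_N>0$ and functions $u_0,\dots,u_N$ have been found, with $u_i=0$ on $S$ for $i\ge1$. We set

$$y_p=\sum_{i=0}^N\kappa_i^p\,u_i$$

and describe how to find the next term.

**Definition 3 (Flat and sloped edges).** *An edge $e$ is flat if $\nabla_eu_i=0$ for all $i\le N$, and sloped otherwise. For a sloped edge, $i(e)$ is the first index with $\nabla_eu_i\ne0$, and we write $d_e=\nabla_eu_{i(e)}$ and $\alpha_e=\kappa_{i(e)}$.*

A flat edge carries no current under $y_p$. For large $p$, a sloped edge carries

$$w_e^p\,\phi(\nabla_ey_p)=(w_e\alpha_e^{q-1})^p\,\phi(d_e)\Big(1+\sum_{i(e)<k\le N}\frac{\nabla_eu_k}{d_e}\Big(\frac{\kappa_k}{\alpha_e}\Big)^p\Big)^{q-1}.$$

Expanding by the binomial series, which converges absolutely for large $p$, we write the *residual* of a region as

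$$R_p(U):=\sum_{e\in\partial U}w_e^p\,\phi(\nabla_ey_p)=\sum_\lambda r_\lambda(U)\,\lambda^p. \tag{8}$$

The numbers $\lambda$ that occur have the form

$$\lambda=w_f\,\alpha_f^{q-1}\prod_{k\in K}\frac{\kappa_k}{\alpha_f}, \tag{9}$$

where $f$ is sloped and $K$ is a finite multiset of indices with $i(f)<k\le N$. Only finitely many of them exceed any given positive number. We set $r_\lambda=0$ for all other $\lambda$. Contributions of interior edges cancel, so $r_\lambda(U)=\sum_{v\in U}r_\lambda(\{v\})$.

Let $\nu(U)$ be the largest $\lambda$ with $r_\lambda(U)\ne0$, and let $\nu(U)=0$ if there is none. Dominated convergence gives

$$R_p(U)/\mu^p\to r_\mu(U)\qquad\text{for every }\mu>0\text{ with }\mu\ge\nu(U). \tag{10}$$

A correction of size $t^p$ changes the current in $e$ by an amount of order $(\omega^{(t)}_e)^p$, where the *effective weights* are

$$\omega_e^{(t)}=\begin{cases}w_e\,\alpha_e^{q-2}\,t,&e\text{ sloped},\\ w_e\,t^{q-1},&e\text{ flat}.\end{cases}$$

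The next rate is the smallest one that can absorb every residual:

$$\kappa=\min\{t\ge0:\ \nu(U)\le\omega^{(t)}(U)\text{ for all regions }U\}. \tag{11}$$

Finally, the correction obeys a linear law on sloped edges and the original law on flat edges:

$$\chi_e(z)=\begin{cases}(q-1)|d_e|^{q-2}z,&e\text{ sloped},\\ \phi(z),&e\text{ flat},\end{cases}\qquad X_e(z)=\int_0^z\chi_e.$$

---

**Algorithm 1:** next term of the expansion

**Data:** The terms $(\kappa_i,u_i)$ for $0\le i\le N$.

**Result:** The term $(\kappa_{N+1},u_{N+1})$, or termination.

1. Let $\kappa$ be given by (11). If $\kappa=0$, terminate.
2. Set $\omega=\omega^{(\kappa)}$ and $u=0$. Make one cluster of $S$ and one cluster of each unseeded node.
3. **For** each value $\lambda$ of $\omega$ in decreasing order, and each maximal group of two or more clusters connected by edges with $\omega_e=\lambda$, **do**
   - Hold one cluster of the group fixed, choosing the one that contains $S$ if it is present.
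   - Add a constant $t_C$ to $u$ on every other cluster $C$ of the group. Choose the constants so that the updated $u$ minimizes
   $$\sum_eX_e(\nabla_eu)+\sum_Ct_C\,r_\lambda(C),$$
   where $e$ runs over the edges with $\omega_e=\lambda$ joining two clusters of the group.
   - Merge the group into one cluster.
4. Return $\kappa_{N+1}=\kappa$ and $u_{N+1}=u$.

---

Step 3 is the sweep of [4] with effective weights, modified edge laws, and sources. Because of the sources, a merged cluster retains the differences between its nodes instead of becoming constant.

### 4.1 Justification of the Expansion Algorithm

**Theorem 3.** *Fix a seeded graph as in Section 3.1 and $1<q<\infty$. Starting from $(\kappa_0,u_0)=(1,\bar x)$, Algorithm 1 is well defined at every stage. It produces rates $1>\kappa_1>\kappa_2>\cdots>0$ and nonzero functions $u_1,u_2,\dots$ vanishing on $S$ such that, for every stage $N$ reached,*

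$$x_p=\sum_{i=0}^N\kappa_i^p\,u_i+o(\kappa_N^p)\qquad\text{as }p\to\infty. \tag{12}$$

*If the algorithm terminates, then $x_p$ equals the resulting finite sum for all large $p$. Otherwise, $\kappa_N\to0$.*

**Proof.** For $N=0$, (12) follows from Theorem 1. We assume (12) at stage $N$ and proceed in five steps.

*Step 1: The rate decreases.* We have $x_p-y_p=o(\kappa_N^p)$. On a sloped edge, $\nabla_ey_p=\alpha_e^p(d_e+o(1))$ with $\alpha_e\ge\kappa_N$. The mean value theorem therefore gives

$$w_e^p\big[\phi(\nabla_ex_p)-\phi(\nabla_ey_p)\big]=o\big((\omega_e^{(\kappa_N)})^p\big).$$

On a flat edge, the same estimate follows from the homogeneity of $\phi$. Summing over $\partial U$ and using (2), we obtain $R_p(U)=o\big(\omega^{(\kappa_N)}(U)^p\big)$. By (10), this forces $\nu(U)<\omega^{(\kappa_N)}(U)$. There are finitely many regions and $\omega^{(t)}$ is continuous in $t$, so $\kappa<\kappa_N$.

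If $\kappa=0$, every residual (8) vanishes for large $p$. Then $y_p$ satisfies (2), so $y_p=x_p$. From now on, we assume $\kappa>0$ and write $\omega=\omega^{(\kappa)}$.

*Step 2: The rescaled error is bounded.* Define

$$z_p=\frac{x_p-y_p}{\kappa^p},\qquad
\chi_{e,p}(z)=\Big(\frac{w_e}{\omega_e}\Big)^p\big[\phi(\nabla_ey_p+\kappa^pz)-\phi(\nabla_ey_p)\big].$$

Each $\chi_{e,p}$ is increasing and vanishes at 0. On a flat edge, $\chi_{e,p}=\chi_e$. On a sloped edge, $\kappa<\alpha_e$, so the mean value theorem shows that $\chi_{e,p}\to\chi_e$ uniformly on bounded sets. Equation (2) becomes

$$\sum_{e\in\partial U}\Big(\frac{\omega_e}{\omega(U)}\Big)^p\chi_{e,p}(\nabla_ez_p)+\frac{R_p(U)}{\omega(U)^p}=0. \tag{13}$$

By (10) and (11), the last term tends to $r_{\omega(U)}(U)$.

Choose $L>0$ such that $\chi_e(L)>|r_{\omega(U)}(U)|$ for all $e$ and $U$. For large $p$, we then have $|\chi_{e,p}(\pm L)|>|R_p(U)|/\omega(U)^p$ for all $e$ and $U$.

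Suppose that $\max z_p>nL$ for such a $p$. The function $z_p$ vanishes on $S$ and has at most $n$ positive values. Hence two consecutive nonnegative values differ by more than $L$. The nodes above this gap form a region $U$ with $\nabla_ez_p>L$ on all of $\partial U$. Every term of the sum in (13) is then positive, and any edge of $\partial_\omega U$ alone outweighs the residual term. This is a contradiction. The minimum is treated symmetrically, so $\|z_p\|_\infty\le nL$ for large $p$.

*Step 3: The rescaled error has a nonzero limit.* Let $u$ be a limit point of $z_p$ as $p\to\infty$. It vanishes on $S$, and passing to the limit in (13) gives

$$\sum_{e\in\partial_\omega U}\chi_e(\nabla_eu)+r_{\omega(U)}(U)=0\qquad\text{for every region }U. \tag{14}$$

This system has at most one solution vanishing on $S$. Indeed, suppose that $u$ and $u'$ are two solutions with $\max(u-u')>0$, and let $U$ be the region where this maximum is attained. Then $\chi_e(\nabla_eu)>\chi_e(\nabla_eu')$ on all of $\partial U$, which contradicts (14). Hence $z_p\to u$. This is (12) at stage $N+1$, with $\kappa_{N+1}=\kappa$ and $u_{N+1}=u$.

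By the minimality of $\kappa$, some region satisfies $\nu(U)=\omega(U)$. Its source term in (14) is nonzero, so there is an edge $e$ with

$$\omega_e=\nu(U)\qquad\text{and}\qquad\nabla_eu_{N+1}\ne0. \tag{15}$$

In particular, $u_{N+1}\ne0$.

*Step 4: The sweep computes this limit.* We claim that, throughout the sweep, the current function differs from $u_{N+1}$ by a constant on each cluster, and by zero on the cluster containing $S$. This holds initially.

Consider a group treated at level $\lambda$. Each of its unseeded clusters $C$ is a region with $\omega(C)=\lambda$. Equations (14) for the clusters not held fixed are exactly the stationarity conditions of the minimization performed on the group. They are unchanged when a constant is added on the whole group. So they are satisfied by the shifts that reproduce $u_{N+1}$ on the group, up to the constant of the fixed cluster.

The objective is strictly convex, since the group is connected and one cluster is fixed. These shifts are therefore its unique minimizer, and the claim persists after merging. At the end of the sweep, all nodes lie in the cluster of $S$, so the output is $u_{N+1}$.

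*Step 5: The rates tend to zero.* Suppose that the algorithm never terminates and that $\kappa_N$ decreases to some $\kappa_\infty>0$. A sloped edge stays sloped and keeps its value of $\alpha_e$. Hence, from some stage on, no flat edge becomes sloped.

At each such stage $N$, the edge $e$ in (15) is sloped at stage $N+1$, so it was already sloped at stage $N$. Combining (15) with (9) gives

$$w_e\,\alpha_e^{q-2}\,\kappa_{N+1}=w_f\,\alpha_f^{q-1}\prod_{k\in K}\frac{\kappa_k}{\alpha_f}$$

for a sloped edge $f$ and a multiset $K$ of indices with $i(f)<k\le N$. The left side is bounded away from zero. Each factor of the product is at most $\max_f\kappa_{i(f)+1}/\kappa_{i(f)}<1$, where the maximum is over the sloped edges. Thus $|K|$ is bounded.

We pass to a subsequence of stages along which $e$, $f$, and $|K|$ are constant, and each entry of the sorted multiset $K$ either is constant or tends to infinity. Along this subsequence,

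$$\kappa_{N+1}=c\,\kappa_{k_1}\cdots\kappa_{k_s},$$

where $c>0$ and $s\ge0$ are fixed, and $k_l\le N$ with $k_l\to\infty$. Taking limits gives $\kappa_\infty=c\,\kappa_\infty^s$. Dividing the two identities, we find

$$\frac{\kappa_{N+1}}{\kappa_\infty}=\prod_{l=1}^s\frac{\kappa_{k_l}}{\kappa_\infty}.$$

If $s=0$, the right side equals 1. If $s\ge1$, it is at least $\kappa_N/\kappa_\infty$. Both cases contradict $\kappa_\infty<\kappa_{N+1}<\kappa_N$. □

### 4.2 Using Spanning Forests to Find the Rate

Formula (11) involves exponentially many regions. The next property reduces them to $n$.

**Property 4.** *Let $t>0$ and let $T$ be a spanning forest. If $\nu(U_e)\le\omega_e^{(t)}$ for all $e\in T$, then $\kappa\le t$. The converse holds when $T$ is an MSF for $\omega^{(t)}$.*

**Proof.** Telescoping along forest paths shows that the indicator of a region satisfies $\mathbf 1_U=\sum_{e\in T\cap\partial U}\pm\mathbf 1_{U_e}$. Since each $r_\lambda$ is additive,

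$$\nu(U)\le\max_{e\in T\cap\partial U}\nu(U_e)\le\omega^{(t)}(U).$$

This proves the first statement. For the converse, an MSF for $\omega^{(t)}$ satisfies $\omega^{(t)}(U_e)=\omega_e^{(t)}$. □

## 5 Results

We now draw the consequences of Theorems 1–3 for the convergence of potentials and of segmentations.

### 5.1 The Exact Rate of Convergence

At stage $N=0$, an edge is flat exactly when $\nabla_e\bar x=0$. The series (8) is then a finite sum, valid for all $p$, with

$$r_\lambda(U)=\sum_{e\in\partial U,\ w_e=\lambda}\phi(\nabla_e\bar x).$$

Thus $\nu(U)$ is the largest weight at which $\bar x$ sends a nonzero net current across $\partial U$. Let $A(U)$ and $Z(U)$ be the largest weights of a sloped edge and of a flat edge in $\partial U$, respectively. Solving (11) gives

$$\kappa_1=\max_U\ \min\Big\{\frac{\nu(U)}{A(U)},\ \Big(\frac{\nu(U)}{Z(U)}\Big)^{1/(q-1)}\Big\}, \tag{16}$$

where a term is omitted if $\partial U$ has no edge of the corresponding kind. Theorem 3 yields the following dichotomy.

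**Property 5.** *If (16) is zero, then $x_p=\bar x$ for every $p$. Otherwise, $0<\kappa_1<1$ and*

$$\lim_{p\to\infty}\frac{\|x_p-\bar x\|_\infty}{\kappa_1^p}=\|u_1\|_\infty>0.$$

The first case occurs exactly when all $r_\lambda(\{v\})$ vanish. In the second case, $\kappa_1$ is one of at most $2m^2$ numbers of the form $w_f/w_e$ or $(w_f/w_e)^\theta$. Bisection with Property 4 therefore finds it with $O(\log m)$ MSF computations, assuming exact arithmetic. For $q=2$, we have $\omega^{(t)}=tw$, so any one MSF $T$ for $w$ suffices, and $\kappa_1=\max_{e\in T}\nu(U_e)/w_e$.

**Property 6.** *Suppose that the weights are distinct, and let $T$ be the MSF. Let $\mathcal C$ be the set of edges joining two trees whose seeds have different values, and assume $\mathcal C\neq\emptyset$. For $f\in\mathcal C$, let $\hat w_f$ be the smallest weight on the forest paths from the ends of $f$ to their seeds. Then*

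$$\kappa_1=\max_{f\in\mathcal C}\Big(\frac{w_f}{\hat w_f}\Big)^{1/(q-1)}.$$

**Proof.** For $e\in T$, we have $\partial_wU_e=\{e\}$, so $e$ is flat by (3). Hence $\bar x$ is constant on each tree, and $\mathcal C$ is the set of sloped edges.

With distinct weights, no cancellation occurs in $r_\lambda$. So whenever $\partial U_e$ meets $\mathcal C$, we have $\nu(U_e)=A(U_e)<w_e=Z(U_e)$. By (16),

$$\kappa_1\ge t:=\max_{e\in T}\big(\nu(U_e)/w_e\big)^\theta.$$

Also $\nu(U_e)\le w_et^{q-1}=\omega^{(t)}_e$ for all $e\in T$, so Property 4 gives $\kappa_1\le t$. Finally, an edge $f\in\mathcal C$ belongs to $\partial U_e$ exactly when $e$ lies on one of its two forest paths. This identifies $t$ with the stated maximum. □

For distinct weights, the rate is thus set by the weakest contrast between the watershed cut and the paths leading from it to the seeds. Other near ties, however many, do not change it.

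### 5.2 Varying $p$ and $q$ Together

**Property 7.** *Let $(p_k,q_k)$ be a sequence with $p_k>0$ and $1<q_k<\infty$. The distance between the minimizer of $E_{p_k,q_k}$ and the power watershed of exponent $q_k$ tends to zero on every seeded graph if and only if*

$$\frac{p_k}{q_k+|\log(q_k-1)|}\to\infty. \tag{17}$$

**Proof.** For $q\ge2$, we have $\Omega\le mn\rho^{p/q}$. For $q\le2$, we have $\Omega\le mn\rho^p/(q-1)$. Under (17), the relevant bound tends to zero, and Theorem 1 applies.

If (17) fails, there is a constant $c>0$ and a subsequence along which $p\le c\,(q+|\log(q-1)|)$ and $q$ stays on one side of 2. Take the corresponding graph of Theorem 2, with $n=1$, $m=4$, and $\rho=e^{-1/c}$. Then $\Lambda\ge e^{-q-|\log(q-1)|}$. For $q\ge2$, this gives $\Lambda^\theta\ge e^{-2q/(q-1)}\ge e^{-4}$. For $q\le2$, it gives $\theta\Lambda\ge e^{-2}$. The error therefore stays above $e^{-4}/20$. □

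### 5.3 Convergence of the Cuts

Suppose now that the seed values are 0 and 1. As in [4], a node is foreground when its potential is at least $1/2$, and the cut is the set of edges whose ends receive different labels. An *MSF cut* is the set of edges between the foreground and background trees of some MSF. By [4, Property 2], the cut of $\bar x$ is an MSF cut. Theorem 1 immediately gives the following.

**Property 8.** *If $3\Omega<\min_v|\bar x(v)-1/2|$, then $x_p$ and $\bar x$ have the same cut, which is an MSF cut.*

When $\bar x(v)=1/2$ and some $u_i(v)$ with $i\ge1$ is nonzero, Theorem 3 shows that the sign of the first such coefficient determines the label of $v$ for large $p$.

Such ties cannot be ignored. Theorem 1 of [4] states that the cuts become MSF cuts as $p\to\infty$ whenever every maximum of the weight function contains a seed. Here a maximum is a connected set of edges of equal weight whose adjacent edges are all lighter. Read as a statement about the cuts of $x_p$ for large $p$, as in [4, Fig. 2], that theorem fails for every $1<q<\infty$.

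**Example.** Take foreground seeds $F$ and $F'$, a background seed $B$, and unseeded nodes $a$ and $c$, with the following weights.

| edge | $aF$ | $aB$ | $ac$ | $aF'$ | $cB$ |
|---|---|---|---|---|---|
| weight | 3 | 3 | 2 | 1 | 1 |

The only maximum is $\{aF,aB\}$, and it contains seeds. Write $\xi=x_p(a)$ and $\zeta=x_p(c)$. Equation (2) for the regions $\{c\}$ and $\{a,c\}$ gives

$$\zeta=\frac{\xi}{1+2^{-p\theta}},\qquad 3^p\big[\phi(\xi)-\phi(1-\xi)\big]=\phi(1-\xi)-\phi(\zeta).$$

If $\xi\le1/2$, then $\zeta<1/2$. The left side of the second equation is then nonpositive and the right side is positive, which is impossible. So $\xi>1/2$, both sides are positive, and $\zeta<1-\xi<1/2$.

The edge $ac$ is therefore cut for every $p>0$. It is the unique heaviest edge at $c$, so it belongs to every MSF. Hence the cut of $x_p$ is never an MSF cut.

The expansion detects this. We have $\bar x(a)=\bar x(c)=1/2$, formula (16) gives $\kappa_1=2^{-\theta}$, and (14) gives $u_1(a)=0$ and $u_1(c)=-1/2$. The example does not affect the convergence of the potentials or the MSF property of the cut of $\bar x$.

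## 6 Conclusion

For $1<q<\infty$, we have replaced the convergence theorem of [4] by a bound at finite $p$ that is optimal in the worst case, and by an asymptotic expansion to all orders. The structure that describes the limit also describes its corrections: each one is obtained by sweeping the edges in order of an effective weight and solving a convex problem on each plateau.

Several directions remain open. Our lower bounds are over general graphs, and the dependence on $n$ and $m$ may be better on image lattices. The exact rate relies on testing whether certain sums of currents vanish, and we have not studied these tests in floating-point arithmetic. Finally, the first correction $\kappa_1^pu_1$ depends on the values of the weights and not only on their order. It may therefore be useful for learning weights at values of $p$ where direct solvers are too poorly conditioned [1].

## Appendix

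**Proof of Theorem 2.** Both graphs consist of a path of edges of weight 1, together with $M$ edges of weight $\rho$ that join one unseeded node $v$ of the path to $M$ additional seeds of value 1. A spanning forest uses at most one of these $M$ edges, and both possibilities occur. The forest gap is therefore $\rho$. By (2), $x_p$ is affine along each part of the path between $v$ and a seed. We write $z=x_p(v)$.

*The case $q\ge2$.* The path has $n$ edges, starts at a seed of value 0, and ends at $v$. We take $M=m-n\ge m/2$. Then $\bar x(v)=0$, and the balance at $v$ reads

$$(z/n)^{q-1}=M\rho^p(1-z)^{q-1}.$$

Since $\theta\le1$,

$$\frac z{1-z}=n(M\rho^p)^\theta\ge(\Lambda/2)^\theta\ge\Omega/2.$$

As $\Omega\le1$, it follows that $z\ge\Omega/3$.

*The case $1<q\le2$.* The path has $n+1$ edges and joins a seed of value 0 to a seed of value 1. The node $v$ is at distance $\ell_0=\lfloor(n+1)/2\rfloor$ from the first seed and $\ell_1=n+1-\ell_0$ from the second. We take $M=m-n-1\ge m/2$.

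With $s=\ell_0/\ell_1\in[1/2,1]$, we have $\bar x(v)=s/(1+s)$. The balance at $v$ reads

$$(z/\ell_0)^{q-1}=\big((1-z)/\ell_1\big)^{q-1}+M\rho^p(1-z)^{q-1}.$$

Since $\ell_1\ge n/2$ and $q-1\le1$, we have $M\rho^p\ell_1^{q-1}\ge\Lambda/4$. Bernoulli's inequality, with $\theta\ge1$, gives

$$\frac z{1-z}=s\big(1+M\rho^p\ell_1^{q-1}\big)^\theta\ge s\,(1+\Omega/4).$$

Using $\Omega\le1$, we conclude that

$$z-\bar x(v)\ge\frac{s\,\Omega/4}{(1+s)(1+5s/4)}=\frac{\Omega}{4/s+9+5s}\ge\frac\Omega{20}.$$

The last inequality holds because the denominator is convex in $s$ and takes the values $19.5$ and $18$ at the ends of $[1/2,1]$. □
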